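# Load Balancing Within a Factor of Two for Every Norm, With Constant Amortized Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing in a bipartite graph. Clients of unit size arrive one at a time and never leave. Each must be assigned to a neighboring server, and earlier clients may be reassigned. Bernstein, Kopelowitz, Pettie, Porat and Stein showed that $O(1)$ amortized reassignments suffice to keep every server within a factor 8 of its load in an optimal assignment. Their assignment is therefore 8-competitive for every $p$-norm.

We give a deterministic algorithm with $O(1)$ amortized reassignments whose single assignment is 2-competitive for every symmetric norm. It also keeps every server within a factor 3 of its load in every optimal assignment, where an optimal load of 0 is counted as 1. Lowering either constant requires $\Omega(\log n)$ amortized reassignments for $n$ clients. More generally, $O(1/\varepsilon^2)$ amortized reassignments give ratio $1+\varepsilon$ in every symmetric norm, up to one additional unit of load per server. They also give ratio $1+2\varepsilon+\varepsilon^{1/p}$, with no additive term, for every finite $p\ge1$.

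**Keywords and phrases** Online Matching, Load Balancing, Recourse, Symmetric Norms

## 1 Introduction

An online load balancing algorithm that never revises its decisions can be forced to exceed the optimal maximum load by a logarithmic factor [2]. An algorithm that revises them freely can stay optimal, but may have to move many clients after each arrival [4]. Between these extremes lie the algorithms that move only a constant number of clients per arrival, on average. This paper determines how well such algorithms can balance unit clients in all norms at once.

**The $p$-norm and symmetric norms**

The maximum load says nothing about the less busy servers, so it is common to measure the load vector in a $p$-norm. We consider every *symmetric norm*, meaning every norm that is invariant under permutations and sign changes of the coordinates. This class contains the $p$-norms for $1\le p\le\infty$. It also contains $\mathrm{top}_k$, the sum of the $k$ largest absolute values.

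### 1.1 Online bipartite matching with reassignments

A finite set $S$ of servers is fixed. At each time step a client $c$ arrives together with a nonempty set $N(c)\subseteq S$ of neighbors. We write $n$ for the number of clients so far, and $N(X)=\bigcup_{c\in X}N(c)$. An *assignment* $A$ maps each client to a neighbor. The number of clients mapped to $s$ is $\mathrm{LOAD}_A(s)$, and $\mathrm{LOAD}_A$ is the vector of these numbers.

An online algorithm must hold an assignment after every arrival. It makes $R$ *amortized reassignments* if, for every $n$, clients change servers at most $Rn$ times during the first $n$ steps.

An assignment is *optimal* if it minimizes the 2-norm of the loads. All optimal assignments have the same loads up to a permutation, and they minimize every symmetric norm (see Section 2).

### 1.2 Our results

The main theorem of Bernstein, Kopelowitz, Pettie, Porat and Stein [5, Theorem 3] maintains an assignment $A$ with $O(1)$ amortized reassignments such that $\mathrm{LOAD}_A(s)\le 8\,\mathrm{LOAD}_{\mathrm{OPT}}(s)$ for all $s$, where OPT is an optimal assignment. To our knowledge, 8 has remained the best ratio known for all $p$-norms with constantly many reassignments. We improve both the bound on norms and the bound on individual servers.

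▶ **Theorem 1.** *There is a deterministic online algorithm that makes $O(1)$ amortized reassignments and whose assignment $A$ satisfies the following at all times.*

*(a) $\|\mathrm{LOAD}_A\|\le 2\,\|\mathrm{LOAD}_{\mathrm{OPT}}\|$ for every symmetric norm and every optimal OPT.*

*(b) $\mathrm{LOAD}_A(s)\le 3\max\{1,\mathrm{LOAD}_{\mathrm{OPT}}(s)\}$ for every server $s$ and every optimal OPT. Moreover, some optimal OPT has $\mathrm{LOAD}_A(s)\le 3\,\mathrm{LOAD}_{\mathrm{OPT}}(s)$ for every $s$.*

A bound against every optimum needs the maximum with 1, as a single client with two neighbors shows. Theorem 1 is the case $\varepsilon=1$ of the following tradeoff.

▶ **Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a deterministic online algorithm that makes $O(1/\varepsilon^2)$ amortized reassignments and whose assignment $A$ satisfies the following at all times. Here $\ell$ is the load vector of an optimal assignment, and $\mathbf 1_\ell$ is the indicator vector of its nonzero entries.*

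*(a) $\|\mathrm{LOAD}_A\|\le(1+\varepsilon)\|\ell\|+(1-\varepsilon)\|\mathbf 1_\ell\|\le 2\|\ell\|$ for every symmetric norm.*

*(b) Theorem 1(b) holds with $\lceil 3/\varepsilon\rceil$ in place of 3.*

*(c) $\|\mathrm{LOAD}_A\|_p\le(1+2\varepsilon+\varepsilon^{1/p})\|\ell\|_p$ for every $1\le p<\infty$.*

By (a), whenever all nonzero optimal loads are at least $1/\varepsilon$, the ratio is at most $1+2\varepsilon$ for every symmetric norm. By (c), for any fixed $P\ge 1$ and $\delta\in(0,1]$, constantly many amortized reassignments give ratio $1+\delta$ for all $p\le P$ at once, on every input: take $\varepsilon=(\delta/3)^P$. The constants hidden in the $O(\cdot)$ notation are absolute but large, and we do not optimize them.

The next theorem shows that the constants 2 and 3 are best possible, and that the cost must grow as $\varepsilon$ shrinks. Its proof adapts known constructions [10, 4].

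▶ **Theorem 3.** *Consider a possibly randomized online algorithm that always meets one of the guarantees below. For infinitely many $n$, some input with $n$ clients forces the stated expected number of reassignments.*

*(a) Maximum load less than twice the optimum: $\Omega(n\log n)$.*

*(b) $\mathrm{LOAD}_A(s)<3\max\{1,\mathrm{LOAD}_{\mathrm{OPT}}(s)\}$ for every $s$ and every optimal OPT: $\Omega(n\log n)$.*

*(c) Maximum load at most $(1+\varepsilon)\|\ell\|_\infty+1$, where $0<\varepsilon\le1/24$: $\Omega(n/\varepsilon)$.*

Two gaps remain. The best dependence on $\varepsilon$ lies between $1/\varepsilon$ and $1/\varepsilon^2$. Also, if the per-server bound has to hold only for one optimum of the algorithm's choice, then we know only that the best constant lies between 2 and 3.

### 1.3 Overview and Techniques

We divide each server into numbered unit *slots* and match clients to slots. As in [5], each client receives a *level* from a background optimal solution, and it may use only slots whose numbers are bounded in terms of that level. This gives the per-server bound. To show that the usable slots suffice, we verify Hall's condition with slack by a truncated form of the randomized $e$-competitive strategy for online bidding [8]. The algorithm itself uses no randomness.

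The per-server bound alone gives ratio 3 for norms. To do better, we must keep the number of clients in high slots close to optimal, at every height simultaneously. We run an ascending auction [6] in which higher slots have higher base prices. Because of the slack in Hall's condition, the number of slots priced above a given value decays geometrically along a gap between two consecutive base prices. This is the expansion phenomenon behind the analyses in [11, 4].

Fixed gaps do not suffice. If the optimum has much more load above one threshold than above the next, the gap between them must be logarithmic in the ratio of these two quantities, and that ratio changes over time. The main new ingredient is a way to shrink and grow the gaps while the auction runs. A gap changes only where the upper quantity is a small fraction of the lower one. As a result, the costs of all changes to one gap form a geometric series that can be charged to the servers near that threshold.

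### 1.4 Related work

**Related work on online bipartite matching**

Gupta, Kumar and Stein [11] obtained a constant ratio for the maximum load with $O(1)$ amortized reassignments. Their ratio is 2 when the final optimum is known and 8 otherwise, as summarized in [5]. Krishnaswamy, Li and Suriyanarayana [13] respect feasible capacities $b_s$, given in advance, up to $\lceil(1+\varepsilon)b_s\rceil$ with $O(1/\varepsilon)$ amortized reassignments. They also show how to handle an unknown optimal maximum load at a loss of $1+O(\varepsilon)$. Our contribution is thus not about the maximum load alone, but about controlling all norms with one assignment.

Bernstein, Holm and Rotenberg [4] maintain a maximum matching with $O(\log^2 n)$ amortized reassignments. They also keep each server within $\lceil(1+\varepsilon)\alpha(s)\rceil$, where $\alpha$ is the balanced fractional load, using $O(\varepsilon^{-1}\log n)$ reassignments per arrival. For small $\varepsilon$ that per-server guarantee is stronger than ours, but its cost grows with $n$.

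**Related work on all-norm load balancing**

Optimal assignments are the optimal semi-matchings of Harvey, Ladner, Lovász and Tamir [12]. Controlling all norms through the $\mathrm{top}_k$ norms is standard [9]. Assadi, Bernstein and Langley [1] use hierarchies of capacitated matchings to obtain constant all-norm approximations in graph streams. The constant $e$ also governs online load balancing on a linear hierarchy of servers [3].

## 2 Optimal Offline Assignments

Given an assignment, direct an edge from $s$ to $c$ if $c$ is assigned to $s$, and from $c$ to $s$ otherwise. *Flipping* a directed path moves each client on it to the next server on it. We use two known facts.

- An assignment is optimal if there is no directed path from a server $s$ to a server whose load is at most the load of $s$ minus 2. See [12] or [5, Theorem 2].
- (Ky Fan dominance [7, Chapter IV].) If nonnegative vectors satisfy $\mathrm{top}_k(x)\le\mathrm{top}_k(x')$ for all $k$, then $\|x\|\le\|x'\|$ for every symmetric norm.

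Write $x^+=\max\{x,0\}$. For a nonnegative vector $x$ and any $\theta$,

$$\mathrm{top}_k(x)\le k\theta+\sum_s(x(s)-\theta)^+, \tag{1}$$

with equality when $\theta$ is the $k$th largest entry.

The algorithm keeps a background assignment $O$. When $c$ arrives, it finds the set $Q$ of servers reachable from $c$, and flips a path from $c$ to a least loaded server in $Q$. Changes to $O$ are not reassignments of the online solution.

▶ **Definition 4.** The *level* $y(c)\ge1$ is the load of the last server on this path just after the flip. It never changes afterwards.

This is the initial level of [5], and part (ii) of the next lemma is close to Claim 14 there. From now on, $\ell=\mathrm{LOAD}_O$ and $D(\theta)=\sum_s(\ell(s)-\theta)^+$ for integers $\theta\ge0$. No entry of $\ell$ ever decreases.

▶ **Lemma 5.** *The following hold at all times.*

*(i) Every assignment $A$ has $\sum_s(\mathrm{LOAD}_A(s)-\theta)^+\ge D(\theta)$. It is optimal if and only if equality holds for all $\theta$. Exactly $D(\theta)$ clients have level greater than $\theta$.*

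*(ii) Every set $X$ of clients of level at most $\theta$ has $|X|\le\theta|N(X)|$.*

*(iii) In every optimal assignment, each neighbor of $c$ has load at least $y(c)-1$.*

*(iv) For every assignment $A$, some optimal assignment uses all the servers that $A$ uses.*

**Proof.** The arrival of $c$ raises $D(\theta)$ by 1 if $y(c)>\theta$, and otherwise leaves it unchanged. This gives the count in (i).

Let $R_\theta$ be the union of the sets $Q$ of all clients of level greater than $\theta$. We show by induction on time that:

- every client that $O$ assigns to $R_\theta$ has all its neighbors in $R_\theta$;
- $\ell\ge\theta$ on $R_\theta$, and $\ell\le\theta$ outside it.

If $y(c)>\theta$, the set $Q$ is closed under reachability, all its loads are at least $\theta$, and the flip stays inside it. So both properties hold for $R_\theta\cup Q$. If $y(c)\le\theta$, the path ends outside $R_\theta$. No directed path leaves $R_\theta$, so the path avoids $R_\theta$ altogether. Its last server ends with load at most $\theta$, and both properties persist.

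Hence every assignment places at least $\theta|R_\theta|+D(\theta)$ clients on $R_\theta$. This proves the inequality in (i), and equality forces load at least $\theta$ throughout $R_\theta$. For integers $x\ge0$ we have $x^2=x+2\sum_{\theta\ge1}(x-\theta)^+$. Since $O$ attains equality for all $\theta$, the characterization in (i) follows. Part (iii) follows from $N(c)\subseteq R_{y(c)-1}$.

For (ii), consider the transversal matroid of client sets that can be assigned with all loads at most $\theta$. By (i), the current clients have rank $n-D(\theta)$. Thus each client of level at most $\theta$ increased the rank when it arrived, so these clients form an independent set.

For (iv), take an assignment of least 2-norm among those that use every server used by $A$. Suppose it had a directed path from a server to one whose load is smaller by at least 2. Flipping that path would lower the norm without emptying a server. So there is no such path, and the assignment is optimal. ◀

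In particular $O$ is optimal. Every optimal assignment has $D(\theta)-D(\theta+1)$ servers of load greater than $\theta$, so all have the same loads up to order. By (1) and Ky Fan dominance, they minimize every symmetric norm.

## 3 Online Matching with Reassignments: The Algorithm and Main Proof

Fix $\varepsilon\in(0,1]$ and set

$$\gamma=\varepsilon/1000,\qquad \rho=\lceil3/\varepsilon\rceil,\qquad K=\lceil3\cdot10^6/\varepsilon\rceil .$$

**Defining the slots**

Server $s$ has a slot $(s,i)$ for each *index* $i\ge1$. Client $c$ *sees* $(s,i)$ if $s\in N(c)$ and $i\le f(y(c))$, where

$$f(y)=\rho\max\{1,y-1\}.$$

The algorithm matches clients to distinct slots that they see. The assignment $A$ sends each client to the server of its slot.

For an integer $\lambda\ge1$, let

$$g(\lambda)=1+\lfloor(\varepsilon-3\gamma)(\lambda-1)\rfloor,\qquad u(\lambda)=\lambda+g(\lambda).$$

Then $\varepsilon\lambda/3\le g(\lambda)\le\lambda$. The next lemma, proved in Section 4.1, is Hall's condition with slack.

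▶ **Lemma 6.** *Let $X$ be a set of clients of level at most $\lambda$, and let $\Gamma$ be the set of slots of index at most $u(\lambda)$ seen by some client of $X$. Then*

$$|X|\le\Big(1-\frac{g(\lambda)}{2000\lambda}\Big)|\Gamma|.$$

**Defining the base prices**

Let $\lambda_0=0$ and $\lambda_j=\lambda_{j-1}+1+\lfloor\gamma\lambda_{j-1}\rfloor$. Let $u_0=1$ and $u_j=u(\lambda_j)$ for $j\ge1$. *Tier* 0 consists of the slots of index 1. Tier $j\ge1$ consists of the slots with index in $(u_{j-1},u_j]$. Define

$$m_j=|\{s:\ell(s)>\lambda_j\}|,\qquad T_j=\sum_{s:\,\ell(s)>\lambda_j}\ell(s)=\lambda_jm_j+D(\lambda_j),\qquad \kappa_j=\lfloor\log_2(T_j+1)\rfloor .$$

These quantities are nonincreasing in $j$ and nondecreasing in time, and $T_0=n$. Put

$$h_0=0,\qquad h_j=(\kappa_{j-1}-\kappa_j-1)^+\ \ (j\ge1),\qquad H_j=K(h_j+2).$$

Each slot $\sigma$ of tier $j$ has *base price* $\beta(\sigma)=\beta_j$, where $\beta_0=0$ and $\beta_{j+1}=\beta_j+H_j+1$.

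**The algorithm**

Each slot has an integer price $\pi(\sigma)$. We maintain two invariants.

- **(P1)** $\pi(\sigma)\ge\beta(\sigma)$, with equality exactly when $\sigma$ is free.
- **(P2)** If $c$ holds $\sigma$ and sees $\sigma'$, then $\pi(\sigma)\le\pi(\sigma')+1$.

A state is *stable* if all current clients are matched, the base prices are those defined by the current $\ell$, and both invariants hold. Initially all slots are free.

When a client arrives, update $O$ and compute its level. Write primes for the new values, such as $h'_j$ and $H'_j$. Then perform three steps.

1. **Shrink.** For each $j$ with $h'_j<h_j$, mark the integers $\beta_j+i$ with $H'_j<i\le H_j$. Replace every price and every base price $x$ by $x$ minus the number of marked integers smaller than $x$.
2. **Grow.** Raise the base prices to their new values $\beta'_j$. For each slot with $\pi(\sigma)\le\beta'(\sigma)$, unmatch its holder, if any, and set $\pi(\sigma)=\beta'(\sigma)$.
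3. **Bid.** While some client is unmatched, it takes a cheapest slot that it sees, unmatches the previous holder, if any, and raises the price of that slot by 1. This is one *bid*.

The map in Step 1 is nondecreasing and does not increase differences, so it preserves (P2). It preserves (P1) because no $\beta_j$ is marked. It leaves a difference of $\min\{H_j,H'_j\}+1$ between base prices $j$ and $j+1$, so Step 2 only raises base prices. Step 2 raises only the prices of slots that it leaves free, so both invariants hold after it. A bid also preserves both.

Step 3 terminates. Otherwise, let $X$ be the clients that bid infinitely often, and let $\Gamma$ be the finite set of slots that they see. Every price in $\Gamma$ tends to infinity, so eventually every slot of $\Gamma$ is held by a member of $X$. A member of $X$ is unmatched when it bids, so $|\Gamma|<|X|$. This contradicts Lemma 6 for large $\lambda$. Hence each arrival ends in a stable state.

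Let $E_j$ be the number of occupied slots in tiers above $j$. Then

$$\sum_s(\mathrm{LOAD}_A(s)-u_j)^+\le E_j. \tag{2}$$

We first derive Theorem 2 from the next two lemmas, which are proved in Section 4.

▶ **Lemma 7.** *In a stable state:*

*(i) $E_j\le D(\lambda_j)+\gamma T_j$ for every $j\ge1$.*

*(ii) For every integer $1\le\theta\le1/\varepsilon$, we have $u_{\theta-1}=\theta$ and $E_{\theta-1}\le D(\theta)+\varepsilon n$.*

▶ **Lemma 8.** *The first $n$ arrivals cause $O(n/\varepsilon^2)$ bids.*

**Proof of Theorem 2.** A client changes servers only by bidding, so Lemma 8 bounds the reassignments.

*Part (b).* By Lemma 5(iii), for every optimal OPT, a client adjacent to $s$ sees only indices up to $\rho\max\{1,\mathrm{LOAD}_{\mathrm{OPT}}(s)\}$. This is the first bound. The second follows by choosing OPT as in Lemma 5(iv).

*Part (a).* Define $\psi(0)=0$ and $\psi(x)=2+(1+\varepsilon)(x-1)$ for $x\ge1$. Applied coordinatewise, $\psi(\ell)=(1+\varepsilon)\ell+(1-\varepsilon)\mathbf 1_\ell$. By Ky Fan dominance and the triangle inequality, it suffices to show

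$$\mathrm{top}_k(\mathrm{LOAD}_A)\le\mathrm{top}_k(\psi(\ell))\qquad\text{for all }k. \tag{3}$$

Let $\theta$ be the $k$th largest entry of $\ell$. If $\theta=0$, then $\mathrm{top}_k(\ell)=n$ and (3) is immediate. Otherwise choose $j\ge1$ with $\lambda_{j-1}<\theta\le\lambda_j$. Then $m_j\le k$ and $m_j\le D(\lambda_j)\le D(\theta)$. Write

$$T_j=(\lambda_j-1)m_j+m_j+D(\lambda_j).$$

Now (1), (2) and Lemma 7(i) give

$$\mathrm{top}_k(\mathrm{LOAD}_A)\le ku_j+D(\lambda_j)+\gamma T_j\le k\big(u_j+\gamma(\lambda_j-1)\big)+(1+2\gamma)D(\theta).$$

Since $\lambda_j-1\le(1+\gamma)\lambda_{j-1}\le(1+\gamma)(\theta-1)$,

$$u_j+\gamma(\lambda_j-1)\le2+(1+\varepsilon-2\gamma)(1+\gamma)(\theta-1)\le\psi(\theta).$$

Therefore $\mathrm{top}_k(\mathrm{LOAD}_A)\le k\psi(\theta)+(1+\varepsilon)D(\theta)=\mathrm{top}_k(\psi(\ell))$.

*Part (c).* We claim that for every $k$,

$$\mathrm{top}_k(\mathrm{LOAD}_A)\le(1+2\varepsilon)\,\mathrm{top}_k(\ell)+\min\{k,\lfloor\varepsilon n\rfloor\}. \tag{4}$$

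Let $\theta$ be as above. The case $\theta=0$ is again immediate. By (3), the left side of (4) is at most $(1+\varepsilon)\mathrm{top}_k(\ell)+k$. If $\theta>1/\varepsilon$, then $k\le\varepsilon\,\mathrm{top}_k(\ell)$ and (4) follows. If $1\le\theta\le1/\varepsilon$, then (1), (2) and Lemma 7(ii) also bound the left side by

$$k\theta+D(\theta)+\lfloor\varepsilon n\rfloor=\mathrm{top}_k(\ell)+\lfloor\varepsilon n\rfloor .$$

The two bounds together give (4).

The right side of (4) is $\mathrm{top}_k$ of the vector obtained from $(1+2\varepsilon)\ell$ by adding 1 to its $\min\{|S|,\lfloor\varepsilon n\rfloor\}$ largest entries. Hence

$$\|\mathrm{LOAD}_A\|_p\le(1+2\varepsilon)\|\ell\|_p+(\varepsilon n)^{1/p}.$$

Finally, $\|\ell\|_p^p\ge n$ because $\ell$ is integral. ◀

## 4 Analysis of the Auction

### 4.1 Clients see enough slots

**Proof of Lemma 6.** Write $g=g(\lambda)$ and $u=u(\lambda)$. For $s\in N(X)$, let $z(s)$ be the largest level of a neighbor of $s$ in $X$. Then

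$$|\Gamma|=\sum_{s\in N(X)}\min\{f(z(s)),u\}.$$

Take any integers $0=b_0<b_1\le\dots\le b_r=\lambda$. By Lemma 5(ii), at most $b_i\,|\{s\in N(X):z(s)>b_{i-1}\}|$ clients of $X$ have level in $(b_{i-1},b_i]$. Summing over $i$ gives

$$|X|\le\sum_{s\in N(X)}\mathrm{cost}(z(s)),\qquad\text{where }\ \mathrm{cost}(z)=\sum_{i:\,b_{i-1}<z}b_i .$$

It therefore suffices to choose the sequence at random so that, for all $1\le z\le\lambda$,

$$\mathbb E[\mathrm{cost}(z)]\le\Big(1-\frac g{2000\lambda}\Big)\min\{f(z),u\}. \tag{5}$$

Let $U$ be uniform in $[0,1)$ and let $x_i=2e^{i-1+U}$ for $i\ge1$. Then $x_i$ has density $1/x$ on $[2e^{i-1},2e^i)$. Let $x^*=\lceil(\varepsilon-4\gamma)\lambda\rceil\le\lambda$, and let $r$ be the first index with $x_r\ge x^*$. Set $b_i=\lfloor x_i\rfloor$ for $1\le i<r$, and $b_r=\lambda$.

*Comparison with $f(z)$.* Since $\lfloor x_r\rfloor\ge x^*$, all $1\le i\le r$ satisfy $b_i\le\lfloor x_i\rfloor/(\varepsilon-4\gamma)$. Put $\bar z=\max\{z,2\}$. If $b_{i-1}<z$, then $x_i<e\bar z$. For $i=1$ this holds because $x_1<2e$, and for $i>1$ because $x_{i-1}<z$. Hence

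$$0.996\,\varepsilon\;\mathbb E[\mathrm{cost}(z)]\le\int_2^{e\bar z}\frac{\lfloor x\rfloor}{x}\,dx\le(5-\ln7.5)+e(\bar z-2)\le2.986\,(\bar z-1).$$

Here we used

$$\int_2^{2e}\frac{\lfloor x\rfloor}{x}\,dx=2\ln\tfrac32+3\ln\tfrac43+4\ln\tfrac54+5\ln\tfrac{2e}5=5-\ln7.5<2.986 .$$

As $f(z)\ge3(\bar z-1)/\varepsilon$, we obtain

$$\mathbb E[\mathrm{cost}(z)]\le\tfrac{2.986}{2.988}f(z)\le\big(1-\tfrac1{2000}\big)f(z).$$

This suffices because $g\le\lambda$.

*Comparison with $u$.* The expected sum of the $x_i$ below $x^*$ is $(x^*-2)^+$. Also

$$(x^*-2)^+\le(\varepsilon-4\gamma)(\lambda-1)=\tfrac{996}{997}(\varepsilon-3\gamma)(\lambda-1)\le\tfrac{996}{997}g .$$

So $\mathbb E[\mathrm{cost}(z)]\le\lambda+\frac{996}{997}g=u-\frac g{997}$. Since $u\le2\lambda$, this is at most $(1-\frac g{2000\lambda})u$. This proves (5). ◀

### 4.2 Few clients use high slots

We first record four properties of the parameters. For $j\ge1$:

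$$T_{j-1}<2^{h_j+2}(T_j+1), \tag{6}$$

$$h_jT_j\le T_{j-1}-T_j\le\lambda_jm_{j-1}, \tag{7}$$

$$h_j\ge1\ \Longrightarrow\ \kappa_{j-1}=\kappa_j+h_j+1\ \text{ and }\ 2^{\kappa_{j-1}}\le2\lambda_jm_{j-1}. \tag{8}$$

Summing over tiers, we also have

$$\sum_{j\ge1}\lambda_jm_{j-1}\le4n/\gamma. \tag{9}$$

Inequality (6) follows from $\kappa_{j-1}\le\kappa_j+h_j+1$. The difference $T_{j-1}-T_j$ is the total load of the servers with $\lambda_{j-1}<\ell(s)\le\lambda_j$, which gives the upper bound in (7). If $h_j\ge1$, then

$$T_{j-1}+1\ge2^{\kappa_{j-1}}=2^{h_j}2^{\kappa_j+1}>2^{h_j}(T_j+1).$$

This gives the lower bound in (7). It also gives $T_{j-1}-T_j\ge2^{\kappa_{j-1}-1}$, and hence (8).

For (9), a server with $\ell(s)\ge1$ contributes $\lambda_1+\dots+\lambda_J$, where $J$ is the largest index with $\lambda_{J-1}<\ell(s)$. Since $\lambda_j\le\frac2\gamma(\lambda_j-\lambda_{j-1})$, this contribution is at most $2\lambda_J/\gamma\le4\ell(s)/\gamma$.

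Now fix a stable state. For $j\ge0$ and $0\le i\le H_j$, let $a_j(i)$ be the number of slots in tiers $0,\dots,j$ whose price exceeds $\beta_j+i$. By (P1) these slots are occupied, so $a_j(i)\le n$. Let $o_j$ be the number of occupied slots in tier $j$. Then

$$a_{j+1}(0)\le a_j(H_j)+o_{j+1}. \tag{10}$$

For $1\le i\le H_j$, let $X_j(i)$ be the set of clients holding slots of price greater than $\beta_j+i$. Every occupied slot above tier $j$ has such a price, so

$$|X_j(i)|=a_j(i)+E_j .$$

By (P2), every slot seen by these clients has price greater than $\beta_j+i-1$. Thus *$X_j(i)$ sees at most $a_j(i-1)$ slots of index at most $u_j$.*

Let $j\ge1$, and set $\eta_j=g(\lambda_j)/(2000\lambda_j)$ and $\eta=\varepsilon/6000\le\eta_j$. At most $D(\lambda_j)$ clients have level above $\lambda_j$. Applying Lemma 6 to the other members of $X_j(i)$ gives

$$a_j(i)+E_j-D(\lambda_j)\le(1-\eta_j)\,a_j(i-1). \tag{11}$$

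By (2) and Lemma 5(i), $E_j\ge D(u_j)\ge D(\lambda_j)-g(\lambda_j)m_j$. So (11) implies

$$a_j(i)-2000\lambda_jm_j\le(1-\eta_j)\big(a_j(i-1)-2000\lambda_jm_j\big).$$

Iterating this inequality yields

$$a_j(i)\le2000\lambda_jm_j+(1-\eta)^ia_j(0). \tag{12}$$

Our choice of $K$ ensures that $(1-\eta)^K\le10^{-4}$ and $K\ge2001/\gamma$.

▶ **Claim 9.** *In a stable state, the following hold for every $j\ge1$.*

*(i) $a_j(0)\le2003\,T_{j-1}$.*

*(ii) $a_j(i)<2000\,T_j+2^{h_j-b}(T_j+1)$ for all integers $b\ge0$ and $K(b+1)\le i\le H_j$.*

*(iii) $E_j\le D(\lambda_j)+\gamma T_j\le2T_j$.*

**Proof.** We use induction on $j$. Part (i) holds for $j=1$ because $T_0=n$. Assume (i) for $j$.

For $i\ge K(b+1)$ we have $(1-\eta)^i\le10^{-4}2^{-b}$. Substitute this, (i) and (6) into (12). Since $\lambda_jm_j\le T_j$ and $4\cdot2003<10^4$, we obtain (ii).

Taking $b=h_j$ in (ii) and using integrality gives $a_j(i)\le2001\,T_j$ for $K(h_j+1)\le i\le H_j$. Sum (11) over the $K$ values $K(h_j+1)<i\le H_j$, bounding $1-\eta_j$ by 1. The sum telescopes to

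$$K\big(E_j-D(\lambda_j)\big)\le a_j\big(K(h_j+1)\big)\le2001\,T_j .$$

This proves (iii).

Finally, (10) gives $a_{j+1}(0)\le2001\,T_j+E_j\le2003\,T_j$, which is (i) for $j+1$. ◀

**Proof of Lemma 7.** Part (i) is Claim 9(iii).

For (ii), the definitions give $\lambda_j=j$ and $u_j=j+1$ for $0\le j\le1/\varepsilon$. Let $j=\theta-1$. Since $\theta\le\rho$, every client sees the first $\theta$ slots of each of its neighbors. Therefore $\theta\,|N(X_j(i))|\le a_j(i-1)$. Discard the at most $D(\theta)$ members of $X_j(i)$ of level above $\theta$, and apply Lemma 5(ii) to the rest. This gives

$$a_j(i)+E_j-D(\theta)\le a_j(i-1).$$

Summing over $i=1,\dots,K$ yields $E_j-D(\theta)\le n/K\le\varepsilon n$. ◀

### 4.3 Counting the bids

Consider the potential

$$\Phi=\sum_\sigma\big(\pi(\sigma)-\beta(\sigma)\big).$$

It starts at 0, and each bid raises it by 1. So the number of bids equals the final potential plus the total decrease caused by Steps 1 and 2.

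A slot contributes one unit to $\Phi$ for each integer $\tau$ with $\beta(\sigma)\le\tau<\pi(\sigma)$. Every $\tau\ge0$ is uniquely of the form $\beta_j+i$ with $0\le i\le H_j$. In a stable state, exactly $a_j(i)$ slots contribute for this $\tau$. Hence

$$\Phi=\sum_{j\ge0}\sum_{i=0}^{H_j}a_j(i).$$

▶ **Claim 10.** *In a stable state, $\Phi=O(n/\varepsilon^2)$.*

**Proof.** The terms with $j=0$ sum to at most $(2K+1)n$. By (12), the others sum to at most

$$2000K\sum_{j\ge1}(h_j+3)\lambda_jm_j+\frac1\eta\sum_{j\ge1}a_j(0).$$

By (7), $\sum_jh_j\lambda_jm_j\le\sum_j(T_{j-1}-T_j)=n$. By (9), $\sum_j\lambda_jm_j\le4n/\gamma$. So the first term is $O(n/\varepsilon^2)$.

For the second term, (10) and (12) give

$$a_{j+1}(0)\le2000\lambda_jm_j+\tfrac12a_j(0)+o_{j+1}.$$

Only finitely many $a_j(0)$ are nonzero, $a_1(0)\le n$, and $\sum_jo_j\le n$. Summing over $j$ gives $\sum_{j\ge1}a_j(0)\le4n+4000\sum_j\lambda_jm_j=O(n/\varepsilon)$. ◀

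▶ **Claim 11.** *Over the first $n$ arrivals, Steps 1 and 2 decrease $\Phi$ by $O(n/\varepsilon^2)$ in total.*

**Proof.** Fix $j\ge1$, and let $M_j$ be the value of $\lambda_jm_{j-1}$ after the $n$th arrival. This value is at least as large as at any earlier time. We show that changes to $h_j$ account for a decrease of $O(KM_j)$. The claim then follows from (9).

Below, unprimed quantities refer to the stable state just before an arrival, and primed ones to the updated $O$.

*Shrinking.* Suppose $d=h_j-h'_j\ge1$. Step 1 decreases $\Phi$ by $a_j(i)$ for each marked integer $\beta_j+i$. These $i$ form the blocks $(K(b+1),K(b+2)]$ for $h'_j<b\le h_j$. By Claim 9(ii), the decrease is at most

$$2001K\sum_{b=h'_j+1}^{h_j}2^{h_j-b}(T_j+1)\le2001K\,2^{\nu},\qquad\text{where }\ \nu=\kappa_j+d+1 .$$

Since $h_j\ge1$ and $d\le h_j$, (8) gives $\nu\le\kappa_{j-1}$, and so $2^\nu\le2M_j$. Moreover,

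$$h'_j\ge\kappa_{j-1}-\kappa'_j-1=h_j-(\kappa'_j-\kappa_j).$$

Thus $d\le\kappa'_j-\kappa_j$, which means $\kappa_j+1<\nu\le\kappa'_j+1$. As $\kappa_j$ never decreases, different arrivals have different exponents $\nu$. Their powers $2^\nu$ therefore sum to at most $4M_j$.

*Growing.* In Step 2, a free slot contributes 0 to $\Phi$ both before and after. An occupied slot loses at most the increase in its base price. Increasing $h_j$ by one raises the base prices of the tiers above $j$ by $K$. We may therefore charge $KE_j$ to each integer $b$ with $h_j<b\le h'_j$.

Give this charge the exponent $\nu=\kappa'_j+b+1$. By Claim 9(iii),

$$KE_j\le2KT_j\le K2^{\kappa_j+2}\le K2^\nu .$$

Since $h'_j\ge1$, (8) gives $\nu\le\kappa'_{j-1}$ and $2^\nu\le2M_j$. On the other hand, $\nu\ge\kappa_j+h_j+2>\kappa_{j-1}$. So the charges of one arrival have distinct exponents in $(\kappa_{j-1},\kappa'_{j-1}]$, and these intervals are disjoint for different arrivals. All the charges sum to at most $4KM_j$. ◀

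**Proof of Lemma 8.** Add the bounds of Claims 10 and 11. ◀

## 5 Lower Bounds

Parts (a) and (b) of Theorem 3 use path merging, following the logarithmic lower bound of Grove, Kao, Krishnan and Vitter [10]. Part (c) adapts the back-and-forth construction behind [4, Theorem 4]. Call a client *forced* if it has only one neighbor.

**Proof of Theorem 3.** *Part (a).* Take $V$ servers, where $V$ is a power of 2, and view a client with two neighbors as an edge between them. Initially each server is a path with one vertex. In each round, pair up the current paths. Join each pair by a new client, adjacent to an independent uniformly random endpoint of each of the two paths.

The optimal maximum load is always 1, so the algorithm must keep all loads at most 1. A path with $v$ servers then has exactly one empty server, and each of its clients is assigned to the neighbor farther from that server.

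When two such paths are joined, at least one of them is left with no empty server. In that path, all clients between the old empty server and the joined endpoint must move. With probability at least $1/4$, both chosen endpoints are at distance at least $(v-1)/2$ from their empty servers. A round with $v\ge2$ thus costs at least

$$\frac V{2v}\cdot\frac{v-1}8\ge\frac V{32}$$

in expectation. There are $\log_2V-1$ such rounds and $V-1$ clients in total. Some fixed input costs at least the average over the random choices.

*Part (b).* First give every server one forced client, and then use the same construction. A path with $v$ servers now has $2v-1$ clients. For any server on it, there is an optimal assignment that gives this server load 1 and the other servers of the path load 2. The guarantee therefore limits every server to load 2, that is, to one unforced client. The argument of (a) applies.

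*Part (c).* Let $r=\lfloor1/(24\varepsilon)\rfloor$, let $b\ge12$ be an integer, and let $L=rb$. The servers are a left group of $r$ servers, middle servers $s_1,\dots,s_r$, and a right group of $r$ servers. First insert bundles $B_0,\dots,B_r$ of $L$ clients each:

- the clients of $B_0$ are adjacent to the whole left group and to $s_1$;
- for $0<i<r$, the clients of $B_i$ are adjacent to $s_i$ and $s_{i+1}$;
- the clients of $B_r$ are adjacent to $s_r$ and to the whole right group.

In round $x=0,\dots,r$, let $\Lambda=L+xb$. Add forced clients until each middle server has $\Lambda-L$ of them. If $x$ is even, bring each left server to $\Lambda$ forced clients and each right server to $\Lambda-b$. If $x$ is odd, exchange the roles of the two groups. These targets never decrease.

At the end of an even round, sending every bundle to its right gives load exactly $\Lambda$ everywhere, which is optimal. The left group together with $s_1,\dots,s_i$ must carry its forced clients and all of $B_0,\dots,B_{i-1}$. These already amount to $(r+i)\Lambda$. Hence the number of clients of $B_i$ that the algorithm assigns to the left is at most

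$$(r+i)(\varepsilon\Lambda+1)\le2r(2\varepsilon L+1)\le L/3 .$$

Symmetrically, after an odd round at most $L/3$ of them are assigned to the right.

Each of the last $r$ rounds therefore moves at least $L/3$ clients of every bundle, for a total of at least $r(r+1)L/3$ reassignments. There are $n=6rL$ clients, so this total is $(r+1)n/18=\Omega(n/\varepsilon)$. ◀
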